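# The Number of Sensors Needed for Private Distributed Bayesian Detection When the Intercepted Links Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a parallel detection network in which an informed eavesdropper may intercept any $k$ links. The fusion center must identify one of $m$ hypotheses with error probability at most $\varepsilon$, and the eavesdropper may lower its Bayesian risk by at most $\delta$. The sensors share no randomness. Their observations are conditionally i.i.d., with linearly independent and pairwise non-singular laws. For small $\varepsilon$ and $\delta$, we bound the required number of sensors uniformly in $k$, $\delta$ and $\varepsilon$. If the eavesdropper has a unique best decision under the prior, this number has order $\log(1/\varepsilon)$ times $1$, $k$, or $k\min\{k,\log(1/\delta)\}$, according to an explicit test on its costs. If decisions with different costs tie, there is a threshold $\kappa\le m-2$. Up to $\kappa$ interceptions cost only a constant factor, while more make $\delta=0$ unattainable in a network of any size. Above the threshold, the order is $k\,\delta^{-1/(\kappa+1)}\log(1/\varepsilon)$ for every two-way tie and almost every larger tie. For a two-way tie, $\kappa$ is the largest number of sign changes in the partial sums of the prior-weighted cost differences. The lower bounds allow different strategies at all sensors and arbitrary finite alphabets. The upper bounds use one common strategy with at most three symbols.

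**Index Terms**—Bayesian risk, eavesdropping, moment problem, parallel distributed detection, physical-layer secrecy, sample complexity.

## I. INTRODUCTION

A sensor network that monitors a home or a patient reports on a state which outsiders should not learn. When keys are hard to distribute, the protection has to come from the local decision strategies. The only advantage of the fusion center is then that it receives more local decisions than the eavesdropper.

Li and Oechtering [1] measured privacy in this setting by the minimal Bayesian risk of an informed eavesdropper, and studied person-by-person optimal designs for a known set of intercepted links. In a two-sensor example, they found that a local decision can help the fusion center and yet leave the eavesdropper's risk at its prior value. We ask how far this effect reaches in a large network. Known intercepted links could simply be silenced there. We therefore let the eavesdropper choose any $k$ links, as in the wire-tap channel of type II [2].

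Large networks without a privacy constraint were studied in [3]. In [4], [5], secrecy was imposed through a divergence at the eavesdropper. In [6], it was observed that a fixed privacy budget is eventually violated when the adversary sees all messages of a growing network, and the budget was replaced by a constraint on an error exponent. Sample complexities under local differential privacy were obtained in [7], [8]. In [9], it was shown that, without a key, a fusion center cannot in general test composite hypotheses and learn nothing else. The adversary's Bayesian risk was recently used for centralized data release in [10].

Two other lines of work are mathematically close. Secret sharing is related to distributions whose $k$-wise marginals agree [11], but there a dealer can correlate the shares. Mixtures of $r$ components are identifiable from $2r-1$ conditionally i.i.d. samples, and this is tight in the worst case over the mixing weights [12]. Non-identical coordinates were treated in [13]. In our problem, the weights are prescribed by the prior and the costs, the components are designed, and every set of $k$ coordinates must be approximately private.

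We address three questions. First, how many interceptions can be made useless without a key? Second, how many sensors does this take? Third, what does it cost to approach this goal when it cannot be met exactly? The answers depend on which of four classes the eavesdropper belongs to. The table gives them under the assumptions of Section II, for small $\varepsilon$ and $\delta$.

| Class | Typical situation | Order of (number of sensors)$/\log(1/\varepsilon)$ |
|---|---|---|
| Inert | The prior decision is best under every hypothesis | $1$ |
| Ordered | It is best under some hypotheses | $k$ |
| Hedging | It is best under none | $k\min\{k,\log(1/\delta)\}$ |
| Tied, $k\le\kappa$ | Several decisions are best under the prior | $1$ |
| Tied, $k>\kappa$ | As above | $k\,\delta^{-1/(\kappa+1)}$ |

At $\delta=0$, the classification covers every prior and cost assignment, and the price of privacy is of order $1$, $k$ or $k^2$, or is infinite. For $\delta>0$, the last row is proved for all two-way ties, almost all larger ties, and equiprobable attributes of a uniform hypothesis. For the remaining ties, we prove polynomial bounds but do not determine the exponent. To our knowledge, these laws are new.

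Section II describes the model, Section III proves the results, Section IV gives examples, and Section V concludes. Vectors in $\mathbb R^m$ are indexed by the hypotheses, and their products, powers and logarithms are taken entrywise. We write $\operatorname{gap}(x)=\min_{h\ne h'}|x_h-x_{h'}|$, $M=\binom m2$ and $L=\log(1/\varepsilon)$. A *pair* is a set $e=\{h,h'\}$ of two hypotheses.

## II. DISTRIBUTED DETECTION WITH UNKNOWN INTERCEPTED LINKS

The hypothesis $H\in\{0,\dots,m-1\}$, $m\ge2$, has prior probabilities $\pi_h>0$. Given $H=h$, the observations $Y_1,\dots,Y_n$ are i.i.d. with law $P_h$. We assume:

- **(A1)** The laws $P_0,\dots,P_{m-1}$ are linearly independent.
- **(A2)** No two of them are mutually singular.

Gaussian laws with distinct means and a common variance satisfy both. The upper bounds use only (A1), and the lower bounds use only (A2).

Sensor $i$ maps $Y_i$ to a local decision $U_i$ in a finite alphabet of any size. Strategies may differ between sensors and may be randomized, independently across sensors as in [1]. The fusion center computes $U_F$ from all local decisions, and its risk is $r_F=\Pr(U_F\neq H)$.

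The eavesdropper knows the design. It observes $U_I=(U_i)_{i\in I}$ for a set $I$ of its choice with $|I|\le k$. It then makes a decision $a$ from a finite set and pays $c_E(a,H)$.

Positive constants $c,C$ may change from line to line. They depend only on the prior, the costs and the laws $P_h$, as do the constants implied by $\asymp$. **All results concern $k\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le\delta_0$**, where $\varepsilon_0$ and $\delta_0$ are sufficiently small positive constants of the same kind. We set $\log(1/0)=\infty$.

## III. PRIVACY-CONSTRAINED DISTRIBUTED BAYESIAN DETECTION PROBLEMS

We first recall some standard facts. Let $q_I(u)=(\Pr(U_I=u\mid h))_h$. The *operation region* of $I$ is
$$\mathcal R_I=\Big\{\sum_u T(u)\,q_I(u):0\le T\le1\Big\}.$$
It is compact, contains $\mathbf 1$, and is closed under $w\mapsto\mathbf 1-w$. If $I$ and $I'$ are disjoint, conditional independence gives $ww'\in\mathcal R_{I\cup I'}$ for $w\in\mathcal R_I$ and $w'\in\mathcal R_{I'}$.

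The Bhattacharyya distance $d=-\log\sum\sqrt{PQ}$ satisfies
$$\min\{d,\mathrm{TV}\}\ge1-e^{-d}=\tfrac12\sum(\sqrt P-\sqrt Q)^2,\qquad 1-\mathrm{TV}\ge\tfrac12e^{-2d}.\tag{1}$$
Let $d_I(e)$ be this distance between the laws of $U_I$ under the two hypotheses in $e$. Then $d_I(e)=\sum_{i\in I}d_i(e)$. By (A2) and data processing, $d_i(e)\le D$ for a constant $D\ge1$. The maximum-likelihood estimate of $H$ from $U_I$ errs with probability at most
$$m\exp\big(-\min_e d_I(e)\big).\tag{2}$$
Hence, if a common strategy has $d_i(e)\ge\Delta$ for all pairs, where $0<\Delta\le1$, then at most $CL/\Delta$ sensors are needed for $r_F\le\varepsilon$.

### A. Eavesdropper and Privacy Metric

*1) Problem Formulation:* Following [1], let $r_E^{\min}(I)$ be the minimal Bayesian risk given $U_I$, and let $\gamma=\min_a\sum_h\pi_hc_E(a,h)$. The eavesdropper's advantage is $A(I)=\gamma-r_E^{\min}(I)$. A design is *admissible* if
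$$r_F\le\varepsilon\qquad\text{and}\qquad A(I)\le\delta\ \text{ whenever }|I|\le k.$$
Let $N=N(k,\delta,\varepsilon)$ be the least number of sensors in an admissible design, with $N=\infty$ if there is none. The case $\delta=0$ is the maximum privacy guarantee of [1].

Fix a decision $a_0$ that attains $\gamma$, and define the *rows*
$$v_a=\big(\pi_h[c_E(a,h)-c_E(a_0,h)]\big)_h.$$
Every row has a non-negative sum. The decision $a_0$ is optimal given $U_I=u$ exactly when $\langle v_a,q_I(u)\rangle\ge0$ for all $a$. Since the costs are bounded,
$$A(I)\le C\Pr(a_0\text{ is not optimal given }U_I).\tag{3}$$
The eavesdropper can choose $a$ with probability $T(U_I)$ and $a_0$ otherwise. Therefore
$$A(I)\ge-\langle v_a,w\rangle\qquad\text{for all }a\text{ and all }w\in\mathcal R_I.\tag{4}$$
By continuity, there is $\omega>0$ such that, for every row $v$ with positive sum and every positive vector $w$,
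$$\max_hw_h\le e^{\omega}\min_hw_h\quad\Longrightarrow\quad\langle v,w\rangle\ge0.\tag{5}$$

*2) Four Classes:* Let $V$ be the span of the rows with zero sum. The eavesdropper is *tied* if $V\neq\{0\}$. A tie between exactly two decisions with different costs has $\dim V=1$. If $V=\{0\}$, the eavesdropper is

- *inert* if all entries of all rows are non-negative;
- *ordered* if it is not inert, but the hypotheses can be ordered so that the first nonzero entry of every nonzero row is positive;
- *hedging* otherwise.

The class does not depend on the choice of $a_0$. If no two decisions have equal cost under any one hypothesis, the three untied classes are exactly the situations described in the table of Section I.

### B. Common Tools

**Proposition 1:** There is $\eta_0\in(0,\frac12]$ such that, for all $\|x\|_\infty\le\eta_0$ and $0<p\le\frac12$, some binary strategy has $\Pr(U_i=1\mid h)=p(1+x_h)$.

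*Proof:* The map $g\mapsto(\mathbb E[g(Y_i)\mid h])_h$ from bounded functions to $\mathbb R^m$ is onto, since a nonzero vector orthogonal to its range would contradict (A1). Choose preimages $g_h$ of the unit vectors. For small $\eta_0$, the function $g=\sum_hx_hg_h$ satisfies $|g|\le1$. Send $1$ with probability $p(1+g(Y_i))$. ■

**Proposition 2:** Fix a list of pairs $e_1,\dots,e_J$, with repetitions allowed and with $J$ depending only on $m$. Every design with $r_F\le\varepsilon$ has $n\ge L/(3D)$, and has disjoint groups of sensors $G_1,\dots,G_J$ with $d_{G_j}(e_j)\ge L/(6J)$. For every integer $b\ge1$, the group $G_j$ contains a block $I_j$ of at most $b$ sensors with
$$d_{I_j}(e_j)\ge\min\{1,b/n\}\,\frac{L}{6J}.\tag{6}$$

*Proof:* For each pair, (1) gives $\varepsilon\ge\frac12(\min_h\pi_h)\exp(-2\sum_id_i(e))$. For small $\varepsilon$, this yields $nD\ge\sum_id_i(e)\ge L/3$.

Assign the sensors to the groups independently and uniformly. Then $d_{G_j}(e_j)$ has mean $\mu_j\ge L/(3J)$ and variance at most $D\mu_j$. It falls below $\mu_j/2$ with probability at most $12DJ/L$. A suitable assignment thus exists once $L>12DJ^2$. For (6), keep the $b$ sensors of $G_j$ with the largest $d_i(e_j)$, or all of them if there are fewer. ■

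**Proposition 3:** For each pair $e=\{h,h'\}$, let $\mathcal Z_e\subset\mathbb R^m$ be a set on which $z_h-z_{h'}$ takes every value in a closed interval of length $\ell>0$. Then there are $z^{(e)}\in\mathcal Z_e$ with $\operatorname{gap}(\sum_ez^{(e)})\ge\ell/(2M)$.

*Proof:* Take $M+1$ members of $\mathcal Z_e$ whose differences on $e$ are spaced by $\ell/M$. Choose $z^{(e)}$ uniformly among them, independently over $e$. Given the other choices, at most one of these members makes the difference of the sum on $e$ smaller than $\ell/(2M)$ in absolute value. The total failure probability is at most $M/(M+1)$. ■

### C. Eavesdroppers Without Ties

*1) Designs:*

**Proposition 4:** If $V=\{0\}$, then $N\le Ck\min\{k,\log(1/\delta)\}L$. In the ordered case $N\le CkL$, and in the inert case $N\le CL$.

*Proof:* Fix $x$ with distinct entries and $\|x\|_\infty\le\eta_0$. For $0<\eta\le1$, use
$$\Pr(U_i=1\mid h)=(1+\eta x_h)/2.\tag{7}$$
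Then $d_i(e)\ge c\eta^2$. An inert eavesdropper never gains anything, so in that case we take $\eta=1$.

In general, each log-likelihood ratio of one message is bounded by $C\eta$ and has mean $O(\eta^2)$ under every hypothesis. For $\eta=c/k$, (5) gives $A(I)=0$. For $\delta>0$ and $\eta^2=c/(k\log(1/\delta))$, Hoeffding's inequality, (3) and (5) give $A(I)\le C\delta^2\le\delta$. The first bound follows. These two choices parallel basic and advanced composition in differential privacy [14].

In the ordered case, relabel so that the order is $0,\dots,m-1$. Put $z_0=0$ and $z_{h+1}=z_h+\xi^h$, where $0<\xi\le\frac12$. Consider a row $v$ whose first nonzero entry is $v_r>0$. For $t\ge0$, let $\tau=t\xi^r$. If $h>r$, then $t(z_h-z_r)\in[\tau,\tau+2\xi\tau]$, so
$$|e^{-t(z_h-z_r)}-e^{-\tau}|\le2\xi\tau e^{-\tau}\le\xi.$$
Since $V=\{0\}$, we have $\langle v,\mathbf 1\rangle>0$. For a small fixed $\xi$, it follows that
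$$e^{tz_r}\langle v,e^{-tz}\rangle\ge(1-e^{-\tau})v_r+e^{-\tau}\langle v,\mathbf 1\rangle-\xi\|v\|_1\ge c_0>0\tag{8}$$
for all $t\ge0$ and all nonzero rows.

Fix $\eta>0$ so small that Proposition 1 realizes $\Pr(U_i=1\mid h)=pe^{-\eta z_h}$, and take $p=c_1/k$. An intercepted word with $j$ ones has likelihoods $p^je^{-j\eta z_h}\zeta_h$, where $1-c_1\le\zeta_h\le1$. By (8) and the monotonicity of $z$, the inner product of this vector with $v$ is at least $p^je^{-j\eta z_r}(c_0-c_1\|v\|_1)$. For small $c_1$ this is non-negative, so $A(I)=0$. Finally, $d_i(e)\ge c/k$ by (1). ■

*2) Lower Bounds:*

**Proposition 5:** For an ordered eavesdropper, $N\ge ckL$.

*Proof:* Some row has a negative entry, so knowledge of $H$ would give an advantage $\delta_1>0$. For $k<M$, use $n\ge L/(3D)$. Otherwise, apply (6) to all $M$ pairs with $b=\lfloor k/M\rfloor$, and intercept the union of the blocks. By (2), acting on the maximum-likelihood estimate gives
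$$\delta\ge\delta_1-C\exp(-c\min\{L,kL/n\}).$$
For $\delta\le\delta_1/2$ and large $L$, this forces $kL/n\le C$. ■

A hedging eavesdropper can also exploit unlikely events. The next proposition supplies such an event for one pair. It is proved in Appendix A.

**Proposition 6:** Let $B\ge1$, and let $t,k'$ be integers with $16B<t\le k'$. Suppose that a group $G$ of at most $n$ sensors satisfies
$$d_G(e)>16B(D+1)+\frac{512B^2n}{tk'}.\tag{9}$$
Then there are an event $E$, determined by at most $k'$ messages from $G$, and a labeling $e=\{h,h'\}$ such that
$$\Pr(E\mid h)\ge e^{-5t},\qquad\Pr(E\mid h')\le e^{-B}\Pr(E\mid h).$$

**Proposition 7:** For a hedging eavesdropper, $N\ge ck\min\{k,\log(1/\delta)\}L$.

*Proof:* Given a positive vector $w$, order the hypotheses by decreasing $w_h$. Some row $v$ has a negative first nonzero entry in this order. That entry dominates $\langle v,w\rangle$ when the entries of $w$ have large ratios. Hence there is a constant $K>0$ such that
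$$\operatorname{gap}(\log w)\ge K\quad\Longrightarrow\quad\max_a\,(-\langle v_a,w\rangle)\ge c\min_hw_h.\tag{10}$$

Set $B=2MK+2$, $k'=\lfloor k/M\rfloor$ and $t=\min\{k',\lfloor\log(1/\delta)/(6M)\rfloor\}$. If $t\le16B$, then $k$ is bounded because $\delta_0$ is small, and $n\ge L/(3D)$ suffices. Otherwise, take disjoint groups $G_e$ from Proposition 2, one for each pair.

Suppose that all these groups satisfy (9), and let $E_e$ be the resulting events. Consider the tests
$$T_{e,\alpha}=\alpha\,\mathbf 1_{E_e}+(1-\alpha)e^{-5t},\qquad0\le\alpha\le1-e^{-B}.$$
Let $w^{(e,\alpha)}$ be the vector of conditional means of $T_{e,\alpha}$. All its entries are at least $e^{-B-5t}$. The ratio $w_h^{(e,\alpha)}/w_{h'}^{(e,\alpha)}$ is continuous in $\alpha$ and equals $1$ at $\alpha=0$. At $\alpha=1-e^{-B}$, its numerator is at least $\frac12\Pr(E_e\mid h)$ and its denominator is at most $2e^{-B}\Pr(E_e\mid h)$. Its logarithm therefore covers $[0,B-2]$.

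Apply Proposition 3 to the vectors $\log w^{(e,\alpha)}$. It gives a product $w=\prod_ew^{(e,\alpha_e)}$ with $\operatorname{gap}(\log w)\ge K$. This product lies in the operation region of at most $Mk'\le k$ sensors. By (4) and (10),
$$\delta\ge c\,e^{-M(B+5t)}.$$
The right side is positive and is at least $c\,\delta^{5/6}$, which is impossible for $\delta\le\delta_0$.

Thus (9) fails for some group. Since $d_{G_e}(e)\ge L/(6M)$ and $L$ is large, we obtain $n\ge c\,tk'L$. ■

Propositions 2, 4, 5 and 7 give the first result.

**Theorem 1:** Under (A1) and (A2), if $V=\{0\}$, then for all $k\ge1$, $0\le\delta\le\delta_0$ and $0<\varepsilon\le\varepsilon_0$,
$$N\asymp\log\frac1\varepsilon\times\begin{cases}1,&\text{inert case},\\ k,&\text{ordered case},\\ k\min\{k,\log(1/\delta)\},&\text{hedging case}.\end{cases}$$

### D. Tied Eavesdroppers

Under a tie, arbitrarily weak evidence can be useful. Privacy then has to come from cancellation between hypotheses.

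*1) Secrecy Order and Designs:* Define $\kappa$ as the largest $s\ge0$ for which some $x\in\mathbb R^m$ with distinct entries satisfies
$$\langle v,x^j\rangle=0\qquad\text{for all }v\in V,\ 0\le j\le s.\tag{11}$$
This condition is invariant under translation and nonzero scaling of $x$. A Vandermonde matrix with distinct nodes is invertible, so $\kappa\le m-2$.

**Proposition 8:** If $k\le\kappa$, then $N(k,0,\varepsilon)\le CL$. For all $k$ and all $\delta>0$, $N\le Ck\,\delta^{-1/(\kappa+1)}L$.

*Proof:* Use (7) with a solution $x$ of (11) for $s=\kappa$ that has distinct entries, and with a small constant $\eta$. The likelihood vector of at most $\kappa$ messages is a polynomial in $x$ of degree at most $\kappa$. It is therefore orthogonal to all rows with zero sum. The other rows are covered by (5). Thus $a_0$ remains optimal, while $d_i(e)\ge c$.

For general $k$, each sensor sends this message with probability $p$ and an erasure otherwise, independently of its observation. The decision $a_0$ remains optimal unless more than $\kappa$ intercepted messages are unerased. By (3), $A(I)\le C(kp)^{\kappa+1}$, and by (1), $d_i(e)\ge cp$. Take $p=c\,\delta^{1/(\kappa+1)}/k$. ■

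*2) Properties of Admissible Designs:* An arbitrary design need not contain two similar sensors, so powers of a single vector do not appear in it directly. We create them by expressing one vector in $\kappa+1$ bases drawn from disjoint sets of sensors. The bases have maximal volume, as in the barycentric spanners of [15]. Define
$$\Lambda(x)=\max\{|\langle v_a,x^j\rangle|:\langle v_a,\mathbf 1\rangle=0,\ 1\le j\le\kappa+1\}.$$

**Proposition 9:** Let $k>\kappa$. Every admissible design with $n$ sensors yields $x\in[0,1]^m$ such that
$$\operatorname{gap}(x)\ge c\min\{1,kL/n\},\qquad\Lambda(x)\le m^{\kappa+1}\delta.$$

*Proof:* Put $s=\kappa+1$ and $b=\lfloor k/s\rfloor\ge k/(2s)$. Apply Proposition 2 with every pair listed $sm+1$ times. This gives disjoint blocks of size at most $b$. By (1) and (6), each block has total variation distance at least $\Delta=c\min\{1,kL/n\}$ on its own pair.

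Perform the following step $s$ times. Let $\mathcal K$ be the union of the operation regions of the remaining blocks. Choose from the compact set $\mathcal K$ a basis of its span with maximal absolute determinant. Then remove blocks, at most $m$ in number, that supply the basis vectors. By Cramer's rule, every member of $\mathcal K$ has coefficients in $[-1,1]$ in this basis.

At most $sm$ blocks are removed, so every pair $e$ retains a block. Its operation region contains a vector $x^{(e)}$ whose two entries on $e$ differ by at least $\Delta$. Proposition 3, applied to $\{\alpha x^{(e)}:0\le\alpha\le1/M\}$, gives
$$x=\sum_e\alpha_ex^{(e)}\in[0,1]^m,\qquad\operatorname{gap}(x)\ge\Delta/(2M^2).$$
Since $\sum_e\alpha_e\le1$, the vector $x$ has coefficients in $[-1,1]$ in *each* of the $s$ bases.

For $j\le s$, expand the $i$th factor of $x^j$ in the $i$th basis. There are at most $m^j$ terms, each with a coefficient in $[-1,1]$. Each term is a product $w$ of vectors from $j$ different blocks, so $w\in\mathcal R_I$ for some $|I|\le jb\le k$. If $v_a$ has zero sum, then (4), applied to $w$ and $\mathbf 1-w$, gives $|\langle v_a,w\rangle|\le\delta$. Summing over the terms proves the claim. ■

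**Theorem 2:** Under (A1) and (A2), let $V\ne\{0\}$, $0\le\delta\le\delta_0$ and $0<\varepsilon\le\varepsilon_0$.

1. If $k\le\kappa$, then $N\asymp\log(1/\varepsilon)$.
2. If $k>\kappa$, then $N(k,0,\varepsilon)=\infty$.
3. There is $\theta>0$, depending only on $V$, such that for $k>\kappa$ and $\delta>0$,
$$ck\,\delta^{-\theta}L\le N\le Ck\,\delta^{-1/(\kappa+1)}L.$$

*Proof:* The first statement and the upper bound follow from Propositions 2 and 8. By the definition of $\kappa$, $\Lambda(x)=0$ implies $\operatorname{gap}(x)=0$. Proposition 9 now gives the second statement.

The Łojasiewicz inequality [16, Cor. 2.6.7] says the following. If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\theta$ for some $\theta>0$. Hence
$$\operatorname{gap}(x)\le C\Lambda(x)^\theta\quad\text{on }[0,1]^m.\tag{12}$$
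Proposition 9 gives $\min\{1,kL/n\}\le C\delta^\theta$. The right side is below $1$ for $\delta\le\delta_0$, which proves the lower bound. ■

*3) The Exact Exponent:* Let $v\ne0$ have zero sum. For each ordering of its entries, count the sign changes in the sequence of partial sums, ignoring zeros. Let $\sigma(v)$ be the largest count. The next proposition uses the classical sign-change method for moment problems [17], which was applied quantitatively to mixtures in [18].

**Proposition 10:** Write $\sigma=\sigma(v)$. Some $x$ with distinct entries satisfies $\langle v,x^j\rangle=0$ for $0\le j\le\sigma$. Moreover, there is $c_v>0$ such that every $x\in[0,1]^m$ satisfies
$$\max_{1\le j\le\sigma+1}|\langle v,x^j\rangle|\ge c_v\operatorname{gap}(x)^{\sigma+1}.\tag{13}$$

*Proof:* Let $S_x(t)=\sum_{h:x_h\le t}v_h$. Since $v$ has zero sum, every polynomial $\Psi$ satisfies
$$\langle v,\Psi(x)\rangle=-\int_0^1S_x(t)\Psi'(t)\,dt.\tag{14}$$
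Let $g=\operatorname{gap}(x)>0$. The function $S_x$ changes sign $r\le\sigma$ times. Choose a monic polynomial $\psi$ of degree $r$, with roots in $[0,1]$, such that $S_x\psi$ does not change sign.

On some interval of length at least $g$, the function $S_x$ equals a nonzero subset sum of $v$. If $r\ge1$, a part of this interval of measure at least $g/2$ lies at distance at least $g/(4r)$ from all roots of $\psi$. If $r=0$, then $\psi=1$. In both cases $|\int S_x\psi|\ge c_vg^{\sigma+1}$. Apply (14) to $\Psi(t)=\int_0^t\psi$, which has degree at most $\sigma+1$ and bounded coefficients. This proves (13). The existence statement is proved in Appendix B. ■

**Theorem 3:** Under (A1) and (A2), let $V\neq\{0\}$. Then
$$N\asymp k\,\delta^{-1/(\kappa+1)}\log\frac1\varepsilon\qquad(k>\kappa,\ 0<\delta\le\delta_0,\ 0<\varepsilon\le\varepsilon_0)$$
in each of the following cases.

1. $V$ is spanned by one vector $v$. In this case $\kappa=\sigma(v)$.
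2. Some nonzero $v\in V$ has $\sigma(v)=\kappa$.
3. $V$ is spanned by an $r$-tuple of zero-sum vectors outside a certain Lebesgue null set, where $1\le r\le m-1$.

*Proof:* In the first case, Proposition 10 gives $\kappa=\sigma(v)$. In the first two cases, (13) gives (12) with $\theta=1/(\kappa+1)$. Appendix C proves the same inequality in the third case. The proof of Theorem 2 then yields matching bounds. ■

*Remark 1:* In the first case, it does not help to ask less of the fusion center. Suppose that it needs only $f(H)$, and that $v$ has nonzero sum on some level set of $f$. Propositions 2, 3 and 9 remain valid when restricted to pairs with $f(h)\ne f(h')$. They give a vector $x$ that separates these pairs by $g=c\min\{1,kL/n\}$. Cut the sorted entries of $x$ at all spacings of at least $g$. Each cluster lies in one level set of $f$, so some cluster has nonzero sum. Hence $S_x\ne0$ on an interval of length at least $g$, which is all that the proof of (13) needs. The same lower bound follows.

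## IV. EXAMPLES

The observations below are $\mathcal N(h,1)$ given $H=h$. Any laws satisfying (A1) and (A2) give the same orders.

### A. Binary Hypothesis

Let the eavesdropper guess $H$ with unit error cost. For unequal priors, it is ordered, and $N\asymp kL$ even at $\delta=0$. Thus the effect observed in [1] extends to any number of unknown intercepted links, at a linear price. For equal priors, $\kappa=0$ and $N\asymp kL/\delta$.

Now let the eavesdropper also abstain, at a cost $\mu\in(0,\min_h\pi_h)$. Abstaining is best under the prior but under neither hypothesis. The eavesdropper is hedging, and $N(k,0,\varepsilon)\asymp k^2L$.

### B. A Protected Bit

Let the eavesdropper guess an equiprobable bit $f(H)$ with unit error cost. Then $v_h=(-1)^{f(h)}\pi_h$, and $A(I)$ is half the total variation distance between the two conditional laws of $U_I$. In particular, $\delta=0$ means that any $k$ messages are independent of the bit.

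| Priors with $f=0$ | Priors with $f=1$ | $\kappa$ | Order of $N$ for $k>\kappa$ |
|---|---|---|---|
| $1/2$ | $1/2$ | $0$ | $k\delta^{-1}L$ |
| $1/4,\ 1/4$ | $1/2$ | $1$ | $k\delta^{-1/2}L$ |
| $1/4,\ 1/4$ | $1/4,\ 1/4$ | $1$ | $k\delta^{-1/2}L$ |
| $1/6,\ 1/3$ | $1/6,\ 1/3$ | $2$ | $k\delta^{-1/3}L$ |

In the last row, one can take $v\propto(1,-2,2,-1)$ and $x\propto(2,1,-1,-2)$. Any two messages of design (7) are then independent of the bit, while the fusion error decays exponentially in $n$. The unprotected part of the hypothesis acts as the randomness of a secret sharing scheme.

More generally, the prior $\pi\propto(1,2,\dots,2,1)$ with $f(h)=h\bmod2$ has $m-1$ alternating nonzero partial sums. It attains the largest possible order, $\kappa=m-2$.

### C. A Protected Attribute

Let $H$ be uniform, and let the eavesdropper guess, with unit error cost, which of several classes of size $r$ contains $H$. Then $V$ is spanned by the differences of the class indicators.

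For one such difference $v$, the partial sums make at most $r$ excursions from zero, and these can alternate in sign. Hence $\kappa\le\sigma(v)=r-1$. Conversely, take a polynomial $\psi$ of degree $r$ with simple real roots. Assign to each class the roots of $\psi-\beta$, with a different small constant $\beta$ for each class. All these roots are real and distinct. By Newton's identities, the classes have equal power sums up to degree $r-1$.

Thus $\kappa=r-1$. By the second case of Theorem 3, $N\asymp k\,\delta^{-1/r}L$ for $k\ge r$.

## V. CONCLUSION

For conditionally i.i.d. observations satisfying (A1) and (A2), we determined when the maximum privacy guarantee of [1] is compatible with reliable detection against $k$ unknown interceptions, and the order of the number of sensors it needs. We also determined this order for a small positive leakage, apart from an exceptional set of ties with $\dim V\ge2$. In all the determined cases, a common strategy with at most three symbols is order-optimal, and the observation laws affect only the constants. The exponent for the exceptional ties, the sharp constants, and linearly dependent observation laws are left open.

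## APPENDIX

### A. Proof of Proposition 6

Sort the distances $d_i(e)$ in $G$ as $d_1\ge d_2\ge\cdots$, padding with zeros. Let $\nu=\lfloor k'/t\rfloor\ge k'/(2t)$. Deal the first $\nu t$ sensors cyclically into $t$ blocks, with total distances $\lambda_1\ge\dots\ge\lambda_t$. We claim that
$$\sum_j\min\{1,\sqrt{\lambda_j}\}\ge16B.\tag{15}$$
Otherwise $\lambda_t\le(16B/t)^2$, since $t>16B$. Using $d_j\le D\min\{1,\sqrt{\lambda_j}\}$ for $j\le t$, we then get
$$\sum_{i\le t}d_i\le16BD,\qquad\sum_{t<i\le\nu t}d_i\le t\lambda_t\le16B,\qquad\sum_{i>\nu t}d_i\le\frac{n\lambda_t}{\nu}\le\frac{512B^2n}{tk'}.$$
This contradicts (9).

For block $j$, let $Q_j$ and $Q_j'$ be the message laws under $h$ and $h'$. Put
$$R_j=\frac{Q_j+Q'_j}{2},\qquad g_j=\frac{Q_j-Q'_j}{Q_j+Q'_j},\qquad s_j^2=\mathbb E_{R_j}g_j^2.$$
Since $e^{-\lambda_j}=\mathbb E_{R_j}\sqrt{1-g_j^2}\ge1-s_j^2$, we have $s_j\ge\frac12\min\{1,\sqrt{\lambda_j}\}$. Discard the blocks with $s_j<4B/t$. By (15), the remaining ones have $\sum s_j\ge4B$.

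We next use a reverse Markov argument, in the spirit of [19]. For every remaining block, some $\eta_j\in[s_j/2,1]$ satisfies $R_j(|g_j|\ge\eta_j)\ge\frac18(s_j/\eta_j)^3$. If there were none, then
$$s_j^2\le\frac{s_j^2}4+\int_{s_j/2}^12\eta\cdot\frac{s_j^3}{8\eta^3}\,d\eta\le\frac34s_j^2.$$
One of the events $\{g_j\ge\eta_j\}$ and $\{g_j\le-\eta_j\}$ carries at least half of this probability. Give the block the corresponding sign.

Since $\sum\eta_j\ge2B$, the blocks of one sign have $\sum\eta_j\ge B$. After exchanging $h$ and $h'$ if necessary, this sign is positive. Select such blocks until $B\le\sum\eta_j\le B+1$, and let $E$ be the intersection of their events $\{g_j\ge\eta_j\}$.

On $\{g_j\ge\eta_j\}$, we have $Q'_j\le e^{-2\eta_j}Q_j$ and $Q_j\ge R_j$. The first inequality gives $\Pr(E\mid h')\le e^{-B}\Pr(E\mid h)$. The second gives
$$\Pr(E\mid h)\ge\prod_j\frac{(s_j/\eta_j)^3}{16}\ge16^{-t}\exp\Big(-3\sum_j\frac{\eta_j}{s_j}\Big)\ge16^{-t}e^{-3t/2}\ge e^{-5t}.\qquad■$$

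### B. Existence in Proposition 10

The case $\sigma=0$ is trivial. Otherwise, order the hypotheses and choose $j_0<\dots<j_\sigma$ so that the partial sums $b_i=v_0+\dots+v_{j_i}$ are nonzero and alternate in sign. For $0=y_0\le y_1\le\dots\le y_\sigma\le y_{\sigma+1}=1$, define
$$\psi_y(t)=\prod_{l=1}^\sigma(t-y_l),\qquad F(y)=\sum_{i=0}^\sigma|b_i|\int_{y_i}^{y_{i+1}}|\psi_y(t)|\,dt.$$
The continuous positive function $F$ attains its minimum. We show that all the inequalities between the $y_i$ are strict at a minimizer.

Suppose that a root $z\in(0,1)$ is repeated. Move two copies to $z\pm\xi$. Outside $[z-\xi,z+\xi]$, the weights are unchanged and $|\psi_y|$ is multiplied by $1-\xi^2/(t-z)^2\le1-\xi^2$. The inside contributes $O(\xi^3)$. So $F$ decreases for small $\xi$, a contradiction.

If $0$ is a root, move one copy to $\xi$. The integrand outside $[0,\xi]$ is multiplied by at most $1-\xi$, and the inside contributes $O(\xi^2)$. Again $F$ decreases. A root at $1$ is excluded in the same way.

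Let $S=b_i$ on $(y_i,y_{i+1})$, so that $F=\pm\int S\psi_y$. In differentiating with respect to $y_l$, the boundary terms vanish because $\psi_y(y_l)=0$. Thus
$$\int_0^1S(t)\,\frac{\psi_y(t)}{t-y_l}\,dt=0,\qquad1\le l\le\sigma.$$
These $\sigma$ polynomials span all polynomials of degree below $\sigma$. Set $x_h=y_i$ for $j_{i-1}<h\le j_i$, where $j_{-1}=-1$ and $j_{\sigma+1}=m-1$. Then $S_x=S$ almost everywhere, and (14) gives $\langle v,x^j\rangle=0$ for $j\le\sigma$.

To separate equal entries, put $x_h=y_i+\xi h$ on the same index ranges. At $\xi=0$, the Jacobian of $(\langle v,x^j\rangle)_{j=1}^\sigma$ with respect to $(y_i)_{i=1}^\sigma$ has entries $j(b_i-b_{i-1})y_i^{j-1}$. This is a Vandermonde matrix with nonzero row and column factors. By the implicit function theorem, the equations remain solvable nearby for small $\xi>0$, and the entries of $x$ are then distinct. ■

### C. Almost All Ties

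Let $v^{(1)},\dots,v^{(r)}\in\mathbf 1^\perp$ span $V$. Outside a null set, $v^{(1)}$ has nonzero sum on every nonempty proper set of hypotheses. A nonconstant solution $x$ of (11) must then take at least $s+2$ values. Otherwise the indicator of one of its level sets would be a polynomial in $x$ of degree at most $s$.

Fix $s\ge1$ and a partition of the hypotheses into at least $s+2$ parts. Let $X$ be the manifold of vectors having exactly these level sets. The map
$$(v^{(1)},\dots,v^{(r)},x)\mapsto\big(\langle v^{(i)},x^j\rangle\big)_{1\le i\le r,\ 1\le j\le s}$$
is a submersion on $(\mathbf 1^\perp)^r\times X$, because $\mathbf 1,x,\dots,x^s$ are linearly independent. By the parametric transversality theorem [20, Ch. 2], for almost every tuple, zero is a regular value of the resulting map on $X$. This holds simultaneously for the finitely many choices of $s$ and of the partition.

For such a tuple, let $x$ be a nonconstant solution of (11). Near $x$, the solutions in $\mathbb R^m$ form a manifold of dimension $m-rs$, and all of them take at least $s+2$ values. Those with a repeated entry lie in finitely many manifolds of smaller dimension. Hence there is a solution with distinct entries.

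It follows that (11) has only constant solutions for $s=\kappa+1$. By compactness, $\Lambda(y)\ge c$ whenever $\min_hy_h=0$ and $\max_hy_h=1$. Let $x\in[0,1]^m$ have range $\rho=\max_hx_h-\min_hx_h>0$, and put $y=(x-\min_hx_h)/\rho$. The binomial formula gives $\Lambda(y)\le(2/\rho)^{\kappa+1}\Lambda(x)$. Therefore
$$\Lambda(x)\ge c\rho^{\kappa+1}\ge c\operatorname{gap}(x)^{\kappa+1},$$
which is (12) with $\theta=1/(\kappa+1)$. ■
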